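# A short proof of Malanowski's stability and sensitivity theorem for optimal control problems with control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth parametric optimal control problems with mixed constraints, in which the linearized boundary value problem for the state is uniquely solvable. Malanowski showed that linear independence, controllability and coercivity make the local solutions and multipliers Lipschitz continuous in $L^\infty$ and Bouligand differentiable in $L^s$, $2\le s<\infty$. He also obtained the converse when the derivative of the optimality system in the parameter is surjective. We give a short proof of both implications, based on one contraction and one lemma on linear operators.

## 1. Introduction

Two obstacles arise when one asks how the solution of a constrained optimal control problem depends on a parameter. Inequality constraints make the optimality system nonsmooth. Moreover, the data are differentiable in $L^\infty$, whereas coercivity can hold only in $L^2$.

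The established method rests on the implicit function theorems of Robinson [18] and Dontchev [5], which transfer the question to a linear-quadratic accessory problem. Sufficient conditions of Lipschitz stability were obtained along these lines in [12, 6, 7]. For control constraints, their necessity was shown in [8] and Bouligand differentiability in [16]. Later developments are surveyed in [13].

For mixed control-state constraints, the characterization is Theorem 10.1 of Malanowski's memoir [15]. Its proof passes through the accessory problem and several modifications of it. It also uses duality for convex control problems, stability of quadratic programs, weak compactness, the Lyusternik–Graves theorem and the Fredholm alternative.

Our aim is to prove that theorem without these tools. We write the nonlinear optimality system as a fixed point equation and show that it is a contraction in all the norms
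$$\|w\|_s+\kappa\|w\|_2,\qquad 2\le s\le\infty,$$
for one constant $\kappa$. The case $s=\infty$ gives existence, uniqueness and Lipschitz continuity. The case $s<\infty$ gives Bouligand differentiability. For the converse, we use the perturbation idea of [8, 15] and pass from $L^\infty$ to $L^2$ by an algebraic identity. No result of [15] is used.

Section 2 contains the assumptions. Sections 3 and 4 express them in terms of the control alone. Stability, differentiability and necessity are proved in Sections 5, 6 and 7. The proof of necessity in [15] assumes local uniqueness of *stationary points*, while the statement of the theorem mentions only solutions. Section 8 shows that this assumption is automatic; it can be skipped if the theorem is read as including it. The theorem is assembled in Section 9. Sources of the ideas are given in bibliographical notes.

All functions are defined on $[0,1]$. We write $\|\cdot\|_s$ and $\|\cdot\|_{1,s}$ for the norms of $L^s$ and $W^{1,s}$, and $(\cdot,\cdot)$ for the inner product of $L^2$. An asterisk denotes the transpose or the $L^2$-adjoint, and $c$ is a generic constant. For a measurable set $\Sigma$ of pairs $(t,i)$, the operator $1_\Sigma$ replaces the component $w^i(t)$ by zero when $(t,i)\notin\Sigma$, and $L^s_\Sigma=1_\Sigma L^s$. The word "near" always refers to the norms with $s=\infty$.

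## 2. Problem formulation and assumptions

A parameter $h\in H=\mathbb R^r\times L^\infty(0,1;\mathbb R^r)$ has two independent components, written $h(0)$ and $h(\cdot)$. Put $X^s=W^{1,s}(0,1;\mathbb R^n)\times L^s(0,1;\mathbb R^m)$. We study the problem

$(\mathrm O)_h$ Minimize, over $(x,u)\in X^\infty$,
$$F(x,u,h)=\int_0^1\varphi(x,u,h)\,dt+\psi(x(0),x(1),h(0))$$
subject to $\theta(x,u,h)\le0$ and
$$\dot x=f(x,u,h),\qquad \xi(x(0),x(1),h(0))=0. \tag{2.1}$$

Here $\xi$ has values in $\mathbb R^n$ and $\theta$ in $\mathbb R^l$. A *solution* is a local minimizer in $X^\infty$. A subscript $0$ on a function means evaluation at the reference point. The matrices $(A,B)$, $(\Upsilon,\Theta)$ and $(\Xi_0,\Xi_1)$ are the reference derivatives of $f$ and $\theta$ in $(x,u)$, and of $\xi$ in $(x(0),x(1))$.

The standing assumptions are those of [15].

(I) The functions $\varphi,f,\theta,\psi,\xi$ and their first derivatives in the state and control variables are differentiable in all arguments, with Lipschitz derivatives. This holds within a fixed distance of the reference values.

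(II) $(x_0,u_0)$ is a solution of $(\mathrm O)_{h_0}$.

(III) $\Xi_0+\Xi_1\Phi(1)$ is invertible, where $\dot\Phi=A\Phi$, $\Phi(0)=I$.

With $\omega=(x,u,p,\nu)$ and $b=(x(0),x(1),\varrho)$, define
$$\mathcal H(\omega,h)=\varphi+\langle p,f\rangle+\langle\nu,\theta\rangle,\qquad \ell(b,h(0))=\psi+\langle\varrho,\xi\rangle .$$
Let $W^s=X^s\times W^{1,s}\times\mathbb R^n\times L^s$. A point $\zeta=(x,u,p,\varrho,\nu)\in W^\infty$ is *stationary*, and $(p,\varrho,\nu)$ is a *multiplier*, if (2.1) holds together with
$$\dot p=-D_x\mathcal H,\qquad p(0)=-D_{x(0)}\ell,\qquad p(1)=D_{x(1)}\ell, \tag{2.2}$$
$$D_u\mathcal H=0,\qquad \theta\le0\le\nu,\qquad \nu^i\theta^i=0\ \text{ for all } i. \tag{2.3}$$

For $\alpha\ge0$ put $M_\alpha=\{(t,i)\mid\theta_0^i(t)\ge-\alpha\}$ and $T_\alpha=\operatorname{diag}\min\{\theta_0^i+\alpha,0\}$. The constraint qualifications are:

(A1) (*Linear independence*) For some $\alpha,\beta>0$, the matrix $V_\alpha=[\Theta,T_\alpha]$ satisfies $|V_\alpha(t)V_\alpha(t)^*\eta|\ge\beta|\eta|$ for all $\eta$ and a.a. $t$.

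(A2) (*Controllability*) For some $\alpha>0$ and every $e\in\mathbb R^n$, there are $(y,v)\in X^\infty$ and $\vartheta\in L^\infty$ with
$$\dot y=Ay+Bv,\qquad \Xi_0y(0)+\Xi_1y(1)=e,\qquad \Upsilon y+\Theta v+T_\alpha\vartheta=0.$$

The other two conditions involve a reference stationary point $\zeta_0$. Under (A1) and (A2), its multiplier exists and is unique by Lemma 4.2 below. Put $N_\alpha=\{(t,i)\mid\nu_0^i(t)>\alpha\}$, so that $N_\alpha\subset N_0\subset M_0\subset M_\alpha$. Define
$$\Omega(y,v)=\int_0^1D^2_{(x,u)}\mathcal H_0\,[(y,v)]^2\,dt+D^2_{(x(0),x(1))}\ell_0\,[(y(0),y(1))]^2 .$$

(A3) (*Coercivity*) For some $\alpha,\gamma>0$, we have $\Omega(y,v)\ge\gamma\|v\|_2^2$ whenever $(y,v)\in X^2$ satisfies $1_{N_\alpha}(\Upsilon y+\Theta v)=0$ and
$$\dot y=Ay+Bv,\qquad \Xi_0y(0)+\Xi_1y(1)=0. \tag{2.4}$$

(A4) (*Strong dependence*) With $P(t)=D_hD_\omega\mathcal H_0(t)$ and $P^0=D_hD_b\ell_0$, the mapping $g\mapsto(P(\cdot)g(\cdot),P^0g(0))$ takes $H$ onto $L^\infty(0,1;\mathbb R^{2n+m+l})\times\mathbb R^{3n}$.

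Up to the order and signs of its components, the last mapping is (9.3) of [15].

## 3. Reduction to the control and an operator lemma

By (III) and the classical implicit function theorem, (2.1) determines $x$ near $x_0$ as a $C^1$ function of $(u,h)$. System (2.2) is linear in $(p,\varrho)$. Its homogeneous version at the reference point reduces to $(\Xi_0+\Xi_1\Phi(1))^*\varrho=0$, so it too is uniquely solvable.

Thus $(x,p,\varrho)$ is a $C^1$ function of $h$ and $w=(u,\nu)\in L^\infty$, for $(u,h)$ near $(u_0,h_0)$. Its derivative in $w$ is found from linear boundary value problems, and hence is bounded from $L^s$ to $W^{1,s}\times W^{1,s}\times\mathbb R^n$.

After this substitution, denote the cost by $J(u,h)$ and the constraint function $\theta$ by $G(u,h)$. Put
$$L(w,h)=J(u,h)+(\nu,G(u,h)),\qquad E(w,h)=(E_1,E_2)=(D_u\mathcal H,\theta).$$
The mapping $E$ is $C^1$ in $L^\infty$. Integration by parts in (2.2) shows that $E$ is the $L^2$-gradient of $L$ in $w$, and that
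$$E_1=\nabla J+\mathcal C^*\nu,\qquad D_wE\,(v,\mu)=(\mathcal Qv+\mathcal C^*\mu,\ \mathcal Cv),$$
where
$$\mathcal Cv=\Theta v+\Upsilon Sv,\qquad \mathcal Q=\mathcal Q^*,\qquad (v,\mathcal Qv)=\Omega(Sv,v).$$
Here $Sv$ solves (2.4), and all coefficients are evaluated at $(w,h)$. We write $\mathcal C_0,\mathcal Q_0$ for the reference operators.

Let $\mathfrak A$ be the class of operators $\mathcal M+\mathcal K$, where $\mathcal M$ is multiplication by a bounded matrix function and $\mathcal K:L^1\to L^\infty$ is bounded. This class is closed under sums, products and adjoints.

Since $S$ is bounded from $L^1$ to $C[0,1]$, both $\mathcal C$ and $\mathcal Q$ belong to $\mathfrak A$. Their parts $\mathcal M$ and $\mathcal K$ depend continuously on $(w,h)$, in the supremum norm and the $L^1\to L^\infty$ norm respectively. In particular, $\mathcal C$, $\mathcal C^*$ and $\mathcal Q$ depend continuously on $(w,h)$ as operators in $L^s$, uniformly in $s$.

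LEMMA 3.1. *Let $\mathcal T=\mathcal M+\mathcal K\in\mathfrak A$ and $k=\|\mathcal K\|_{L^1\to L^\infty}$. In* (b) *and* (c)*, suppose that $\mathcal T$, $\mathcal M$ and $\mathcal K$ act in $L^2_\Sigma$.*

(a) *Let $s=2$ or $s=\infty$. If $\|\mathcal Tw\|_s\le c\|w\|_s$ on $L^\infty_\Sigma$, then $|\mathcal M(t)\eta|\le c|\eta|$ for a.a. $t$ and all $\eta$ supported in $\Sigma(t)=\{i\mid(t,i)\in\Sigma\}$. The same holds with both inequalities reversed.*

(b) *If $(w,\mathcal Tw)\ge\gamma\|w\|_2^2$ on $L^2_\Sigma$ with $\gamma>0$, then there are $\tau,\kappa>0$ and $q<1$ such that, on $L^s_\Sigma$,*
$$\|w-\tau\mathcal Tw\|_{(s)}\le q\|w\|_{(s)}\quad(2\le s\le\infty),\qquad \|w\|_{(s)}:=\|w\|_s+\kappa\|w\|_2 .$$
*In particular, $\mathcal T$ is invertible in each of these spaces.*

(c) *If $\|w\|_\infty\le c\|\mathcal Tw\|_\infty$ on $L^\infty_\Sigma$, then $\|w\|_2\le(c+c^2k)\|\mathcal Tw\|_2$ on $L^2_\Sigma$.*

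*Proof.* (a) It suffices to test countably many $\eta$. So if the claim fails, there are a unit vector $\eta$, a number $c'>c$ and a set $Z$ of measure $|Z|>0$, on which $\eta$ is supported in $\Sigma(t)$ and $|\mathcal M(t)\eta|\ge c'$. For $w=1_Z\eta$ we have $\|w\|_s=|Z|^{1/s}$ and $\|\mathcal Kw\|_s\le k|Z|$. Shrinking $Z$ gives a contradiction. The lower bound is treated in the same way.

(b) For small $\tau$, the norm of $I-\tau\mathcal T$ in $L^2_\Sigma$ is at most $q_0=(1-2\tau\gamma+\tau^2\|\mathcal T\|^2)^{1/2}<1$. By (a), $I-\tau\mathcal M(t)$ obeys the same bound. Hence
$$\|w-\tau\mathcal Tw\|_{(s)}\le q_0\|w\|_s+(\tau k+\kappa q_0)\|w\|_2 .$$
Choose $\kappa$ so large that $q=q_0+\tau k/\kappa<1$.

(c) By (a), the square matrices $\mathcal M(t)$ have inverses of norm at most $c$. For $w\in L^2_\Sigma$ put $w_1=\mathcal M^{-1}\mathcal Tw$, so that $\|w_1\|_2\le c\|\mathcal Tw\|_2$. Then
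$$w-w_1=-\mathcal M^{-1}\mathcal Kw\in L^\infty_\Sigma,\qquad \mathcal T(w-w_1)=-\mathcal Kw_1 .$$
Therefore $\|w-w_1\|_\infty\le ck\|w_1\|_2$, and the claim follows. ■

*Bibliographical note.* Part (a) is the usual needle variation argument. Combining two estimates in a weighted sum of norms is a device known from the theory of Markov operators; see [11]. In this setting it replaces the separate $L^2$ and pointwise stages of [15, Section 5].

## 4. Constraint qualifications, multipliers and coercivity

LEMMA 4.1. *Conditions* (A1) *and* (A2) *hold if and only if, for some $\alpha,\beta>0$,*
$$\|\mathcal C_0^*\mu\|_2\ge\beta\|\mu\|_2\quad\text{for all }\mu\in L^2_{M_\alpha}. \tag{4.1}$$

*Proof.* Assume (A1) and (A2), and put $M=M_\alpha$ with the smaller of their two values of $\alpha$. Both matrices $T_\alpha$ vanish on $M$. By (A1), $1_M\Theta(t)$ has a bounded measurable right inverse $\Theta^+(t)$ on the vectors supported in $M(t)$, namely its pseudoinverse. Given $\phi\in L^2_M$, solve
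$$\dot y=Ay+Bv,\qquad v=\Theta^+(\phi-1_M\Upsilon y),\qquad y(0)=0 .$$
Add the pair provided by (A2) for $e=-\Xi_1y(1)$. The resulting control satisfies $1_M\mathcal C_0v=\phi$. Thus $1_M\mathcal C_0:L^2\to L^2_M$ is surjective, which gives (4.1).

Conversely, let (4.1) hold on $M=M_{2\alpha}$. Split $\eta=\eta'+\eta''$, with $\eta'$ supported in $M(t)$ and $\eta''$ outside it. Lemma 3.1(a) and the definition of $T_\alpha$ give
$$\beta|\eta'|\le|\Theta^*\eta|+c|\eta''|,\qquad \alpha|\eta''|\le|T_\alpha\eta| .$$
So $|\eta|\le c|V_\alpha^*\eta|$, which implies (A1).

By (III), there is $y_e$ with $\dot y_e=Ay_e$ and $\Xi_0y_e(0)+\Xi_1y_e(1)=e$. By Lemma 3.1(b), $1_M\mathcal C_0\mathcal C_0^*$ is invertible in $L^\infty_M$. Hence some $v\in L^\infty$ satisfies $\mathcal C_0v=-\Upsilon y_e$ on $M$. Take $y=y_e+Sv$. Outside $M$, the diagonal entries of $T_\alpha$ are below $-\alpha$, so the last equation in (A2) can be solved there for a bounded $\vartheta$. ■

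LEMMA 4.2. *Assume* (4.1). *There is a continuous function $\nu(u,h)\in L^\infty$, defined near $(u_0,h_0)$, with the following properties. Any multiplier associated with $u$ in $(\mathrm O)_h$ has $\nu=\nu(u,h)$. If $u$ is the control of a solution near $(x_0,u_0)$, then $\nu(u,h)$ does define a multiplier.*

*Proof.* Put $M=M_\alpha$. Near $(u_0,h_0)$ we have $G<-\alpha/2$ outside $M$. By Lemma 3.1(b) and continuity, $\Gamma=1_M\mathcal C\mathcal C^*$ is invertible in $L^\infty_M$. A multiplier lies in $L^\infty_M$ and satisfies $\nabla J+\mathcal C^*\nu=0$. So it must equal
$$\nu(u,h):=-\Gamma^{-1}1_M\mathcal C\,\nabla J .$$

Let $u$ be locally optimal, and take this $\nu$. The operator $\mathcal V=\mathcal C^*\Gamma^{-1}$ is a right inverse of $1_M\mathcal C$. Suppose that $v\in L^\infty$ and $G+\mathcal Cv\le0$ on $M$. Let $\mathbf 1=(1,\dots,1)$ and $\epsilon>0$. Then $u+\tau(v-\epsilon\mathcal V1_M\mathbf 1)$ is feasible for small $\tau>0$. Letting $\tau\to0$ and then $\epsilon\to0$ gives
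$$(\nabla J,v)\ge0 .$$

The function $z=\nabla J+\mathcal C^*\nu$ satisfies $1_M\mathcal Cz=0$. The choice $v=-z$ therefore gives $-\|z\|_2^2\ge0$, so $z=0$. The choice $v=\mathcal V(\phi-1_MG)$ gives $(\nu,\phi)\le(\nu,G)$ for every nonpositive $\phi\in L^\infty_M$. Hence $\nu\ge0$ and $(\nu,G)\ge0$, which completes (2.3). ■

Condition (A3) says that $(v,\mathcal Q_0v)\ge\gamma\|v\|_2^2$ on $\ker1_{N_\alpha}\mathcal C_0$. The next lemma removes the restriction to the kernel.

LEMMA 4.3. *Let $\mathcal C$ and $\mathcal Q=\mathcal Q^*$ be bounded in $L^2$, and let $\beta,\gamma>0$. Suppose that $\|\mathcal C^*\mu\|_2\ge\beta\|\mu\|_2$ on $L^2_\Sigma$ and $(v,\mathcal Qv)\ge\gamma\|v\|_2^2$ on $\ker1_\Sigma\mathcal C$. Then, with $\lambda=\beta^{-2}(\gamma/2+\|\mathcal Q\|+2\|\mathcal Q\|^2/\gamma)$,*
$$(v,\mathcal Qv)+\lambda\|1_\Sigma\mathcal Cv\|_2^2\ge\tfrac\gamma2\|v\|_2^2\quad\text{for all }v\in L^2 .$$

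*Proof.* Decompose $v=v'+v''$, with $v'$ in the kernel and $v''\in\mathcal C^*L^2_\Sigma$ orthogonal to it. Then $\beta\|v''\|_2\le\|1_\Sigma\mathcal Cv\|_2$. By Young's inequality,
$$(v,\mathcal Qv)\ge\tfrac\gamma2\|v'\|_2^2-(\|\mathcal Q\|+2\|\mathcal Q\|^2/\gamma)\|v''\|_2^2 .$$
The two estimates give the claim. ■

*Bibliographical note.* Lemmas 4.1 and 4.2 correspond to Corollary 2.4 and Lemma 3.1 of [15]. Lemma 4.3 is the classical lemma behind augmented Lagrangians; see [3].

## 5. Lipschitz stability of solutions

In this section and the next we assume (A1)–(A3). Both (4.1) and (A3) remain true when $\alpha$ decreases. Fix a common $\alpha>0$, and write $M=M_\alpha$, $N=N_\alpha$. By Lemma 4.3, for some $\lambda>0$,
$$\widetilde{\mathcal Q}:=\mathcal Q_0+\lambda\,\mathcal C_0^*1_N\mathcal C_0\ge\tfrac\gamma2I . \tag{5.1}$$

Let $Z^s_\Sigma=L^s(0,1;\mathbb R^m)\times L^s_\Sigma$, with the Euclidean norm on values. Fix $0<\varepsilon<\gamma/\|\widetilde{\mathcal Q}\|^2$. For $e=(e_1,e_2)$ define
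$$\Lambda e=\big(a,\ 1_M(\varepsilon\,\mathcal C_0a-e_2)\big),\qquad a=e_1+\lambda\,\mathcal C_0^*1_Ne_2 .$$

Given sets $N\subset N'\subset M'\subset M$, let $\Pi_{N',M'}$ be the following pointwise projection in $Z^s_M$. It leaves the first component of $(v,\mu)$ unchanged. It replaces $\mu$ by $\mu$ on $N'$, by $\mu^+$ on $M'\setminus N'$, and by $0$ elsewhere.

LEMMA 5.1. *Let $\tau>0$ and $d=(v,\mu)\in Z^\infty_M$. Then $d=\Pi_{N',M'}(d-\tau\Lambda e)$ if and only if $e_1=0$ and*
$$e_2=0\ \text{ on }N',\qquad e_2\le0\le\mu,\ \ \mu^ie_2^i=0\ \text{ on }M'\setminus N',\qquad \mu=0\ \text{ outside }M'. \tag{5.2}$$

*Proof.* The first component of the equation says that $a=0$. When $a=0$, the second component is equivalent to (5.2). Finally, (5.2) implies $1_Ne_2=0$, and hence $a=e_1$. ■

Near $(w_0,h_0)$ we have $\nu>\alpha/2$ on $N$ and $G<-\alpha/2$ outside $M$. By Lemma 5.1, stationarity is there equivalent to
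$$w=\Pi\Psi(w,h),\quad w\in Z^\infty_M,\qquad\text{where }\ \Pi=\Pi_{N,M},\quad \Psi(w,h)=w-\tau\Lambda E(w,h). \tag{5.3}$$

PROPOSITION 5.2. *For every $h$ near $h_0$, there is exactly one stationary point $\zeta_h$ of $(\mathrm O)_h$ in a fixed neighborhood of $\zeta_0$. The mapping $h\mapsto\zeta_h\in W^\infty$ is Lipschitz continuous.*

*Proof.* The operator $\mathcal T=\Lambda D_wE(w_0,h_0)$, restricted to $Z^2_M$, belongs to $\mathfrak A$. For $d=(v,\mu)$ and $e=D_wE(w_0,h_0)d$, we have $a=\widetilde{\mathcal Q}v+\mathcal C_0^*\mu$. The terms $(v,\mathcal C_0^*\mu)$ cancel in $(d,\mathcal Td)$, so (4.1) and (5.1) give
$$\begin{aligned}(d,\mathcal Td)&=(v,\widetilde{\mathcal Q}v)+\varepsilon(\mathcal C_0^*\mu,\widetilde{\mathcal Q}v)+\varepsilon\|\mathcal C_0^*\mu\|_2^2\\&\ge\tfrac12(\gamma-\varepsilon\|\widetilde{\mathcal Q}\|^2)\|v\|_2^2+\tfrac12\varepsilon\beta^2\|\mu\|_2^2 .\end{aligned}$$
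Take $\tau$ and $\kappa$ from Lemma 3.1(b). By continuity, there is $q<1$ such that, for all $(w,h)$ near $(w_0,h_0)$,
$$\|D_w\Psi(w,h)d\|_{(s)}\le q\|d\|_{(s)}\qquad(d\in Z^s_M,\ 2\le s\le\infty). \tag{5.4}$$

The projection $\Pi$ is nonexpansive pointwise, and hence in each of these norms. So $\Pi\Psi(\cdot,h)$ is a $q$-contraction on a small closed $\|\cdot\|_{(\infty)}$-ball about $w_0$. It moves $w_0$ by at most $c\|h-h_0\|_H$, and therefore maps the ball into itself for $h$ near $h_0$. Its unique fixed point $w_h$ satisfies
$$(1-q)\|w_h-w_{h'}\|_{(\infty)}\le\|\Psi(w_{h'},h)-\Psi(w_{h'},h')\|_{(\infty)}\le c\|h-h'\|_H .$$
The remaining components of $\zeta_h$ are $C^1$ functions of $(w_h,h)$. ■

PROPOSITION 5.3. *There is a ball about $(x_0,u_0)$ in $X^\infty$ with the following property, for all $h$ near $h_0$. The pair $(x_h,u_h)$ is the strict minimizer of $(\mathrm O)_h$ over this ball. It is also the only solution in the ball, and its multiplier is unique.*

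*Proof.* Given $\epsilon>0$, take neighborhoods on which $\|\mathcal Q-\mathcal Q_0\|\le\epsilon$ and $\|\mathcal C-\mathcal C_0\|\le\epsilon$ in $L^2$, and on which $\|1_NG\|_\infty\le\alpha/(2\lambda)$. Let $u$ be feasible, and put $v=u-u_h$ and $\phi=1_NG(u,h)$.

On $N$ we have $\nu_h>\alpha/2$ and $G(u_h,h)=0$. Hence $\|\phi-1_N\mathcal C_0v\|_2\le\epsilon\|v\|_2$, and
$$-(\nu_h,G(u,h))\ge\tfrac\alpha2\|\phi\|_1\ge\lambda\|\phi\|_2^2\ge\tfrac\lambda2\|1_N\mathcal C_0v\|_2^2-\lambda\epsilon^2\|v\|_2^2 .$$
Taylor's formula and $E_1(w_h,h)=0$ now give
$$\begin{aligned}J(u,h)-J(u_h,h)&=L(u,\nu_h,h)-L(u_h,\nu_h,h)-(\nu_h,G(u,h))\\&\ge\tfrac12(v,\widetilde{\mathcal Q}v)-(\epsilon+\lambda\epsilon^2)\|v\|_2^2 .\end{aligned}$$
For small $\epsilon$, this is at least $\frac\gamma8\|v\|_2^2$ by (5.1). For $h$ near $h_0$, the pair $(x_h,u_h)$ is interior to the ball, so it is a solution.

By Lemma 4.2, any solution in a small ball has a unique multiplier, and this multiplier is near the reference one. Proposition 5.2 then identifies the solution with $(x_h,u_h)$. ■

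*Bibliographical note.* Projected contractions are a classical tool for strongly monotone variational inequalities; for parametric ones see [2]. Transformations that make a saddle point operator strongly monotone are used in numerical analysis [1, 4], and $\Lambda$ is of that kind. Here it is arranged to preserve the pointwise complementarity conditions. The growth estimate follows the two-norm argument of [6] and [15, Lemma 7.4].

## 6. Differentiability of solutions

A mapping $h\mapsto\zeta_h$ is *Bouligand differentiable* at $h$ if $\zeta_{h+g}-\zeta_h$ equals a positively homogeneous function of $g$, up to an error $o(\|g\|_H)$. That function is the *B-differential*. Consider the problem

$(\mathrm L)_{h_0,g}$ Minimize, over $(y,v)\in X^\infty$,
$$\tfrac12\Omega(y,v)+\big(D_hD_{(x,u)}\mathcal H_0\,g,(y,v)\big)+\big\langle D_hD_{(x(0),x(1))}\ell_0\,g(0),(y(0),y(1))\big\rangle$$
subject to
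$$\dot y=Ay+Bv+D_hf_0\,g,\qquad \Xi_0y(0)+\Xi_1y(1)+D_h\xi_0\,g(0)=0,$$
$$\Upsilon y+\Theta v+D_h\theta_0\,g\ \begin{cases}=0&\text{on }N_0,\\ \le0&\text{on }M_0\setminus N_0.\end{cases}$$

PROPOSITION 6.1. *For $2\le s<\infty$, the mapping $h\mapsto\zeta_h\in W^s$ is Bouligand differentiable at every $h$ near $h_0$. Its B-differential at $h_0$ in the direction $g$ consists of the unique solution and the unique multiplier of $(\mathrm L)_{h_0,g}$.*

*Proof.* Put $z=\Psi(w_h,h)$, and let $\Pi'$ be the pointwise directional derivative of $\Pi$ at $z$. It is nonexpansive and positively homogeneous. The remainder $\Pi(z+\eta)-\Pi z-\Pi'\eta$ is bounded pointwise by $|\eta|$. It vanishes unless $0<|z^i(t)|\le\|\eta\|_\infty$ for some $i$. The measure of that set tends to zero with $\|\eta\|_\infty$, so for $s<\infty$,
$$\|\Pi(z+\eta)-\Pi z-\Pi'\eta\|_{(s)}=o(\|\eta\|_\infty). \tag{6.1}$$

Evaluate the derivatives of $\Psi$ at $(w_h,h)$. By (5.4), the equation
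$$d=\Pi'(D_w\Psi\,d+D_h\Psi\,g) \tag{6.2}$$
has a unique solution $d\in Z^\infty_M$. It is positively homogeneous in $g$.

The increment $\Delta=w_{h+g}-w_h$ is $O(\|g\|_H)$ in $L^\infty$. It satisfies $\Delta=\Pi(z+\eta)-\Pi z$, where
$$\eta=D_w\Psi\,\Delta+D_h\Psi\,g+o(\|g\|_H)\quad\text{in }L^\infty .$$
Subtracting (6.2), and using (6.1) and (5.4), we get
$$\|\Delta-d\|_{(s)}\le q\|\Delta-d\|_{(s)}+o(\|g\|_H).$$
So $d$ is the B-differential of $w_h$. The $L^s$ bound on the derivative of $(x,p,\varrho)$ from Section 3 extends this to $\zeta_h$.

At $h_0$ we have $z=(u_0,\nu_0+\tau1_M\theta_0)$, and therefore $\Pi'=\Pi_{N_0,M_0}$. By Lemma 5.1, (6.2) is equivalent to $e_1=0$ and (5.2), with
$$e=D_wE\,d+D_hE\,g,\qquad (N',M')=(N_0,M_0).$$
The corresponding derivative of $(x,p,\varrho)$ solves the linearizations of (2.1) and (2.2). These relations together form the optimality system of $(\mathrm L)_{h_0,g}$, which thus has exactly one stationary point.

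Differences of feasible points of $(\mathrm L)_{h_0,g}$ satisfy the linear conditions in (A3). Its cost is therefore strictly convex on the feasible set, and the stationary point gives the unique minimizer. ■

*Bibliographical note.* The shrinking sets behind (6.1) occur in [16] and [15, Section 6]. Bouligand differentiability of the pointwise projection from $L^\infty$ to $L^s$ was applied to projection equations in [10]. For differentiation of generalized equations through their resolvents, see [19].

## 7. Necessary conditions of stability

We now drop (A1)–(A3) and assume instead:

(H) Condition (A4) holds. For every $h$ near $h_0$ there is a stationary point $\zeta_h$ such that $(x_h,u_h)$ is a solution of $(\mathrm O)_h$. The mapping $h\mapsto\zeta_h\in W^\infty$ is Lipschitz continuous, and $\zeta_{h_0}=\zeta_0$.

(U) For $h$ near $h_0$, $\zeta_h$ is the only stationary point in a fixed neighborhood of $\zeta_0$.

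Applying (A4) to constant right-hand sides gives a bounded measurable matrix $R(t)$ and a matrix $R^0$ with
$$P(t)R(t)=I,\qquad P^0R^0=I .$$
Let $R_1(t)$ consist of the columns of $R(t)$ that correspond to $(u,\nu)$, and put $\mathcal Re=(0,R_1(\cdot)e(\cdot))\in H$. To first order, the direction $\mathcal Re$ does not perturb (2.1) or (2.2). Hence $D_hE(w_0,h_0)\mathcal R=I$.

LEMMA 7.1. *Assume* (H) *and* (U)*. Let $(w,h,\vartheta)$ be near $(w_0,h_0,\theta_0)$, with $\vartheta\le0\le\nu$ and $\nu^i\vartheta^i=0$. Then there is $h'$ such that $w=w_{h'}$, $G(u,h')=\vartheta$, and*
$$\|h'-h\|_H+\|w-w_h\|_\infty\le c\|E(w,h)-(0,\vartheta)\|_\infty . \tag{7.1}$$

*Proof.* By the classical implicit function theorem, the equation $E(w,h+\mathcal Re')=e$ defines a $C^1$ function $e'(w,h,e)$. It vanishes when $e=E(w,h)$, so $\|e'\|_\infty\le c\|e-E(w,h)\|_\infty$. Take $e=(0,\vartheta)$ and $h'=h+\mathcal Re'$. Then $w$ is stationary for $h'$, and (U) gives $w=w_{h'}$. Lipschitz continuity gives (7.1). ■

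Let $\alpha>0$ be small, and let $\Sigma$ be either $M_\alpha$ or $N_\alpha$. Put
$$\bar\nu=1_\Sigma(\nu_0+\alpha\mathbf 1),\qquad \bar\vartheta=(I-1_\Sigma)(\theta_0-\alpha\mathbf 1),\qquad \bar w=(u_0,\bar\nu).$$
Each component of $\bar\nu-\nu_0$ and $\bar\vartheta-\theta_0$ is at most $\alpha$ in modulus. Lemma 7.1 provides $\bar h=h_0+O(\alpha)$ with $\bar w=w_{\bar h}$ and $G(u_0,\bar h)=\bar\vartheta$.

Denote the operators at $(\bar w,\bar h)$ by $\bar{\mathcal C}$ and $\bar{\mathcal Q}$. They tend to $\mathcal C_0$ and $\mathcal Q_0$ as $\alpha\to0$. Define
$$\bar{\mathcal T}(v,\mu)=(\bar{\mathcal Q}v+\bar{\mathcal C}^*\mu,\ 1_\Sigma\bar{\mathcal C}v).$$

LEMMA 7.2. *Under* (H) *and* (U)*, there is $c_1$, independent of small $\alpha$, such that $\|d\|_2\le c_1\|\bar{\mathcal T}d\|_2$ for all $d\in Z^2_\Sigma$.*

*Proof.* For $d\in Z^\infty_\Sigma$, apply (7.1) with
$$w=\bar w+\tau d,\qquad h=\bar h,\qquad \vartheta=(I-1_\Sigma)E_2(w,\bar h).$$
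The sign conditions hold for small $\tau>0$, because $\bar\nu\ge\alpha$ on $\Sigma$ and $\bar\vartheta\le-\alpha$ outside $\Sigma$. Moreover, $E(w,\bar h)-(0,\vartheta)=\tau\bar{\mathcal T}d+o(\tau)$. Letting $\tau\to0$ gives $\|d\|_\infty\le c\|\bar{\mathcal T}d\|_\infty$. Now apply Lemma 3.1(c), in which $k$ is bounded independently of $\alpha$. ■

PROPOSITION 7.3. *Conditions* (H) *and* (U) *imply* (A1)–(A3).

*Proof.* Lemma 7.2 with $d=(0,\mu)$ gives
$$\|\mu\|_2\le c_1\|\bar{\mathcal C}^*\mu\|_2\quad\text{on }L^2_\Sigma . \tag{7.2}$$
For $\Sigma=M_\alpha$ and small $\alpha$, this implies (4.1). Lemma 4.1 then gives (A1) and (A2).

Now take $\Sigma=N_\alpha$. By (7.2) and Lemma 3.1(b), $\Gamma=1_\Sigma\bar{\mathcal C}\bar{\mathcal C}^*$ is invertible in $L^2_\Sigma$ and in $L^\infty_\Sigma$. Put $\mathcal V=\bar{\mathcal C}^*\Gamma^{-1}$. The orthogonal projection $\mathcal P=I-\mathcal V1_\Sigma\bar{\mathcal C}$ onto $\mathcal N=\ker1_\Sigma\bar{\mathcal C}$ preserves $L^\infty$. So bounded functions are dense in $\mathcal N$.

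Let $v\in\mathcal N$ be bounded. Solve $1_\Sigma G(u_0+\tau v+\mathcal Ve,\bar h)=0$ for $e\in L^\infty_\Sigma$ by the implicit function theorem. This gives controls $u_\tau=u_0+\tau v+o(\tau)$. They are feasible for small $\tau$, since $\bar\vartheta\le-\alpha$ outside $\Sigma$. As $u_0=u_{\bar h}$ is locally optimal,
$$0\le J(u_\tau,\bar h)-J(u_0,\bar h)=L(u_\tau,\bar\nu,\bar h)-L(u_0,\bar\nu,\bar h)=\tfrac12\tau^2(v,\bar{\mathcal Q}v)+o(\tau^2).$$
Thus the self-adjoint operator $\mathcal P\bar{\mathcal Q}$ on $\mathcal N$ is nonnegative.

For $v\in\mathcal N$ we have $\mathcal P\bar{\mathcal Q}v=\bar{\mathcal Q}v+\bar{\mathcal C}^*\mu$ with some $\mu\in L^2_\Sigma$. Lemma 7.2 gives $\|v\|_2\le c_1\|\mathcal P\bar{\mathcal Q}v\|_2$. Together with nonnegativity, this yields $(v,\bar{\mathcal Q}v)\ge c_1^{-1}\|v\|_2^2$ on $\mathcal N$.

By Lemma 4.3, with $\lambda$ bounded independently of $\alpha$,
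$$(v,\bar{\mathcal Q}v)+\lambda\|1_\Sigma\bar{\mathcal C}v\|_2^2\ge(2c_1)^{-1}\|v\|_2^2\quad\text{for all }v\in L^2 .$$
For small $\alpha$, the same inequality holds for $\mathcal Q_0$ and $\mathcal C_0$, with $(4c_1)^{-1}$ on the right. Its restriction to $\ker1_{N_\alpha}\mathcal C_0$ is (A3). ■

*Bibliographical note.* The perturbation to a strictly complementary point, and the combination of nonnegativity with invertibility, come from [8] and [15, Section 9]. Here one estimate serves for all three conditions, and Lemma 3.1(c) replaces the compactness argument.

## 8. Local uniqueness of stationary points

This section shows that (H) implies (U). We use Brouwer's invariance of domain theorem: a continuous injection of an open subset of $\mathbb R^d$ into $\mathbb R^d$ has open image. It has the following consequence.

(B) If $\phi:\{|\eta|\le\delta\}\subset\mathbb R^d\to\mathbb R^d$ is continuous and $|\eta-\eta'|\le c|\phi(\eta)-\phi(\eta')|$, then its image contains the open ball of radius $\delta/c$ about $\phi(0)$.

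Indeed, the image of the sphere $|\eta|=\delta$ misses that ball. So the image of $\phi$ is both open and closed relative to it.

LEMMA 8.1. *Assume* (H)*. If $h$ and $h+g$ are near $h_0$ and $g(0)=0$, then*
$$\|x_{h+g}-x_h\|_\infty+\|p_{h+g}-p_h\|_\infty\le c\|g\|_1 .$$

*Proof.* Let $\Delta$ denote the increment from $h$ to $h+g$. Put
$$\mathcal L(\zeta,h)=\int_0^1(\mathcal H-\langle p,\dot x\rangle)\,dt+\ell,\qquad V(h)=\mathcal L(\zeta_h,h).$$
By stationarity, $D_\zeta\mathcal L(\zeta_h,h)\Delta\zeta=(\Delta\nu,\theta_h)$. Complementarity gives $|\Delta\nu^i\,\theta_h^i|\le|\Delta\nu^i||\Delta\theta^i|$, so this term is $O(\|g\|_H^2)$. Therefore
$$V'(h)g=(\pi_h,g),\qquad \pi_h=D_h\mathcal H(\omega_h,h),$$
and $h\mapsto\pi_h\in L^\infty$ is Lipschitz continuous.

For $g'$ with $g'(0)=0$ and small $\tau>0$,
$$\begin{aligned}&V(h+g+\tau g')-V(h+g)-V(h+\tau g')+V(h)\\&\qquad=\int_0^1(\pi_{h+\sigma g+\tau g'}-\pi_{h+\sigma g},\,g)\,d\sigma\le c\tau\|g'\|_\infty\|g\|_1 .\end{aligned}$$
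Letting $\tau\to0$ gives $(\Delta\pi,g')\le c\|g'\|_\infty\|g\|_1$. Hence $\|\Delta\pi\|_1\le c\|g\|_1$.

Pointwise, $|\Delta\pi-P^*\Delta\omega|\le\epsilon|\Delta\omega|+c|g|$, where $\epsilon$ is as small as we wish near $h_0$. Since $R^*P^*=I$, we obtain $\|\Delta\omega\|_1\le c\|g\|_1$. The differential equations in (2.1) and (2.2) give the same bound for the $L^1$ norms of $\Delta\dot x$ and $\Delta\dot p$. The claim follows. ■

PROPOSITION 8.2. *Condition* (H) *implies* (U).

*Proof.* We first treat the pointwise conditions. For a stationary point put $z=\nu+\theta$, $a=(u,z)$ and $y=(x,p)$. By (2.3), $\nu=z^+$ and $\chi(a(t),y(t),h(t))=0$, where
$$\chi(a,y,h)=\big(D_u\mathcal H(x,u,p,z^+,h),\ \theta(x,u,h)+z^+-z\big).$$
Put $\chi_t=\chi(\cdot,y_0(t),h_0(t))$. By (I), both $\chi$ and its derivative in $(y,h)$ are Lipschitz continuous. Consequently,
$$\chi(\cdot,y,h)-\chi_t\ \text{ has Lipschitz constant }\ O(|y-y_0(t)|+|h-h_0(t)|). \tag{8.1}$$

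Let $Z\subset[0,1]$ be an interval of small length $\delta$. For rational $\eta\in\mathbb R^{m+l}$ with $|\eta|\le\delta$, put
$$h_\eta=h_0+\mathcal R(1_Z\eta),\qquad \phi_t(\eta)=a_{h_\eta}(t).$$
For a.a. $t\in Z$, the function $\phi_t$ is Lipschitz continuous with a uniform constant, and it extends to the whole ball. By Lemma 8.1, $y_{h_\eta}(t)$ has Lipschitz constant $O(\delta)$ in $\eta$.

Subtract the equations $\chi=0$ for $\eta$ and $\eta'$. At the reference point $D_h\chi\,R_1=I$, so (8.1) gives
$$\chi_t(\phi_t(\eta))-\chi_t(\phi_t(\eta'))=\eta'-\eta+O(\delta|\eta-\eta'|).$$
For a small fixed $\delta$, independent of $Z$, it follows that
$$\tfrac12|\eta-\eta'|\le|\chi_t(\phi_t(\eta))-\chi_t(\phi_t(\eta'))|\le c|\phi_t(\eta)-\phi_t(\eta')| .$$
By (B), $\phi_t$ covers a ball of fixed radius about $a_0(t)$. On that ball, $|a-a'|\le c|\chi_t(a)-\chi_t(a')|$. Finitely many intervals $Z$ cover $[0,1]$, so this holds for a.a. $t$.

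Let $\zeta$ and $\zeta'$ be stationary points near $\zeta_0$, for parameters near $h_0$ that have the same component $h(\cdot)$. The last estimate and (8.1) give $|a(t)-a'(t)|\le c|y(t)-y'(t)|$. By Gronwall's lemma,
$$\|\zeta-\zeta'\|_{W^\infty}\le c|\iota(\zeta)-\iota(\zeta')|,\qquad \iota(\zeta):=(x(0),p(0),\varrho)\in\mathbb R^{3n}. \tag{8.2}$$

It remains to treat the boundary conditions, which read $D_b\ell(b,h(0))=(-p(0),p(1),0)$. Fix $h$ near $h_0$. For $\eta$ in a small fixed ball of $\mathbb R^{3n}$, put $h^\eta=h+(R^0\eta,0)$. Suppose that $\zeta$ and $\zeta'$ are near $\zeta_0$ and stationary for $h^\eta$ and $h^{\eta'}$. Subtracting their boundary conditions, and using $P^0R^0=I$ and (8.2), we find
$$|\eta-\eta'|\le c\|\zeta-\zeta'\|_{W^\infty}\le c|\iota(\zeta)-\iota(\zeta')|. \tag{8.3}$$

By (B), the mapping $\eta\mapsto\iota(\zeta_{h^\eta})$ covers a ball about $\iota(\zeta_h)$ whose radius does not depend on $h$. Let $\zeta$ be stationary for $h$, with $(\zeta,h)$ sufficiently near $(\zeta_0,h_0)$. Then $\iota(\zeta)=\iota(\zeta_{h^\eta})$ for some $\eta$. By (8.3), $\eta=0$ and $\zeta=\zeta_h$. ■

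*Bibliographical note.* The variable $z$ is Kojima's [14]. For invariance of domain in finite-dimensional inverse function theory, see [9, Chapter 1]. The reduction to initial data is the shooting method, used for mixed constraints in [17].

## 9. Conclusion

We can now state Theorem 10.1 of [15].

THEOREM 9.1. *Assume* (I)–(III)*, and consider the following statements.*

(i) *Conditions* (A1)–(A3) *hold.*

(ii) *There are $\sigma_1,\sigma_2>0$ such that, whenever $\|h-h_0\|_H\le\sigma_1$, problem $(\mathrm O)_h$ has exactly one solution $(x_h,u_h)$ within distance $\sigma_2$ of $(x_0,u_0)$ in $X^\infty$, and this solution has exactly one multiplier $(p_h,\varrho_h,\nu_h)$. On this ball of parameters, $\zeta_h=(x_h,u_h,p_h,\varrho_h,\nu_h)$ is Lipschitz continuous into $W^\infty$ and Bouligand differentiable into $W^s$ for every $s\in[2,\infty)$. Its B-differential at $h_0$ in a direction $g$ consists of the solution and the multiplier of $(\mathrm L)_{h_0,g}$.*

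*Then* (i) *implies* (ii)*. If* (A4) *holds, then* (ii) *implies* (i).

*Proof.* Propositions 5.2, 5.3 and 6.1 show that (i) implies (ii). Conversely, (ii) and (A4) give (H). Proposition 8.2 gives (U), and Proposition 7.3 gives (i). ■

Under (i), we have also shown that the stationary point is locally unique and that $(x_h,u_h)$ is the strict minimizer over the ball. The converse uses neither the uniqueness nor the differentiability in (ii). Under (A4), one Lipschitz family of solutions and multipliers through $\zeta_0$ already forces (A1)–(A3).

The exponent $s=\infty$ cannot be admitted in the differentiability statement, as the example in [15, Section 8] shows. The method does not cover pure state constraints: for them $\Theta=0$, and Lemma 3.1(a) rules out (4.1) whenever $M_\alpha$ has positive measure.

## References

[1] L. Chen and J. Wei, *Transformed primal-dual methods for nonlinear saddle point systems*, arXiv:2208.02444.

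[2] S. Dafermos, *Sensitivity analysis in variational inequalities*, Math. Oper. Res. 13 (1988), 421–434.

[3] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica 20 (1952), 295–300.

[4] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros and F. Dörfler, *Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach*, arXiv:2410.14592.

[5] A. L. Dontchev, *Implicit function theorems for generalized equations*, Math. Program. 70 (1995), 91–106.

[6] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim. 31 (1993), 569–603.

[7] A. L. Dontchev, W. W. Hager, A. B. Poore and B. Yang, *Optimality, stability, and convergence in nonlinear control*, Appl. Math. Optim. 31 (1995), 297–326.

[8] A. L. Dontchev and K. Malanowski, *A characterization of Lipschitzian stability in optimal control*, in: Calculus of Variations and Optimal Control, A. Ioffe, S. Reich and I. Shafrir (eds.), Chapman & Hall/CRC, Boca Raton, 1999, 62–76.

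[9] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[10] R. Griesse, T. Grund and D. Wachsmuth, *Update strategies for perturbed nonsmooth equations*, Optim. Methods Softw. 23 (2008), 321–343.

[11] M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, in: Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, Basel, 2011, 109–117.

[12] K. Ito and K. Kunisch, *Sensitivity analysis of solutions to optimization problems in Hilbert spaces with applications to optimal control and estimation*, J. Differential Equations 99 (1992), 1–40.

[13] N. A. Jork, N. P. Osmolovskii and V. M. Veliov, *Strong metric (sub)regularity in optimal control*, arXiv:2409.19452.

[14] M. Kojima, *Strongly stable stationary solutions in nonlinear programs*, in: Analysis and Computation of Fixed Points, S. M. Robinson (ed.), Academic Press, New York, 1980, 93–138.

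[15] K. Malanowski, *Stability and sensitivity analysis for optimal control problems with control-state constraints*, Dissertationes Math. 394 (2001).

[16] —, *Bouligand differentiability of solutions to parametric optimal control problems*, Numer. Funct. Anal. Optim. 22 (2001), 973–990.

[17] K. Malanowski and H. Maurer, *Sensitivity analysis for parametric control problems with control-state constraints*, Comput. Optim. Appl. 5 (1996), 253–283.

[18] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. 5 (1980), 43–62.

[19] G. Wachsmuth, *From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability*, J. Nonsmooth Anal. Optim. 3 (2022), article 8537.
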